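# On the kernels that allow adaptation without loss for a quadratic functional in deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic function is observed in Gaussian white noise after convolution with a known square integrable kernel whose Fourier coefficients $g_l$ do not vanish. We ask for which kernels its squared $\mathbb L^2$-norm can be estimated adaptively without loss. Let $V(x)=\sum_{|l|\le x}|g_l|^{-4}$. We prove that one estimator attains the minimax rate in mean square over all the Besov balls $B^s_{2,\infty}$ if, and only if, $V(Ax)\ge V(x)\log x$ for some $A>1$ and all large $x$. For a class of regular kernels containing the ordinary smooth and supersmooth ones, this means $|g_l|\le |l|^{-c\log\log|l|}$. In that class, the boundary moves to $|l|^{-c\log|l|}$ for polynomial estimators of bounded degree on bounded smoothness ranges, and to $|l|^{-c\log\log\log|l|}$ for optimality in probability. When $|g_l|\asymp|l|^{-\gamma\log\log|l|}$ and the balls are normed by Fourier tails, the exact price of adaptation is the factor $4e^{s/\gamma}$.

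**Keywords** Deconvolution · Quadratic functionals · Price of adaptation · Exact constants · Model selection

## 1 Motivation

Let $f$ and $g$ be real one-periodic functions, square integrable on $[0,1]$. The data are given by

$$\mathrm dY(t)=(f\star g)(t)\,\mathrm dt+n^{-1/2}\mathrm dW(t),\qquad t\in[0,1],\quad n\in\mathbb N^*,\tag{1}$$

where $\star$ is the periodic convolution and $W$ is a standard Brownian motion. The kernel $g$ is known. Throughout the paper, all its Fourier coefficients $g_l$, $l\in\mathbb Z$, are nonzero. The quantity to be estimated is $Q(f)=\|f\|_2^2$.

Chesneau (2011) studied this problem over Besov balls for two types of kernels. In the *ordinary smooth case*, $|g_l|\asymp|l|^{-\delta}$, his thresholding estimator is adaptive, but it loses a logarithmic factor at low smoothness. For direct observations, Efromovich and Low (1996) had shown that such a loss is unavoidable, and Klemelä (2006) later obtained sharp adaptive constants. In the *supersmooth case*, $|g_l|\asymp e^{-a|l|^b}$, Chesneau found that nothing is lost, and that a quadratic estimator with a deterministic cut-off suffices.

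For known smoothness, related inverse problems are treated by Butucea (2007), Butucea and Meziani (2011), Kroll (2019) and Schluttenhofer and Johannes (2020). For unknown smoothness, Breunig and Chen (2022) obtain upper bounds with the same dichotomy in instrumental regression. Neubert et al. (2024) reach oracle rates up to logarithms under multiplicative errors. Adaptive testing in mildly and severely ill-posed problems is studied by Ingster et al. (2012). For linear functionals, Cai and Low (2005) describe adaptivity through a between-class modulus of continuity.

These results raise a question which, to our knowledge, has not been considered: *for which kernels, exactly, is adaptive estimation of $Q(f)$ free?* We answer it by a necessary and sufficient condition, with no assumption of monotonicity or regularity on $|g_l|$. We do the same for adaptation by polynomial estimators. The two conditions differ, so the two features of the supersmooth case appear at different levels of ill-posedness. Both levels are far below exponential decay.

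For regular kernels, we find a third boundary, for optimality in probability. If the decay is also faster than polynomial, we compute the minimax risk and the best adaptive risk with their exact constants. As a by-product, a single estimator attains the rates of Chesneau (2011) in both of his cases, which answers the last open question of that paper.

Section 2 introduces the Besov balls, and Sect. 3 the conditions on $g$. The estimators are built in Sect. 4 and the results are stated in Sect. 5. Section 6 lists what remains open. All the proofs are in Sect. 7.

## 2 Fourier basis and Besov balls

### 2.1 Fourier basis

Set $\varphi_0=1$ and, for $l\ge1$, $\varphi_l(t)=\sqrt2\cos(2\pi lt)$ and $\varphi_{-l}(t)=\sqrt2\sin(2\pi lt)$. With $\theta_l=\int_0^1f\varphi_l$, we have $Q(f)=\sum_{l\in\mathbb Z}\theta_l^2$.

### 2.2 Besov balls

For $s,M>0$, the ball $B^s(M)=B^s_{2,\infty}(M)$ consists of the functions $f$ such that

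$$\|f\|_2^2\le M\qquad\text{and}\qquad\sum_{|l|>x}\theta_l^2\le Mx^{-2s}\quad\text{for all }x\ge1.$$

Meyer wavelet coefficients give an equivalent norm (Meyer 1992). In the proofs of Theorems 1–3 the radii affect only the constants, so these theorems hold with either norm. The constants in Theorem 4 refer to the norm above.

The maximal risk of an estimator $T_n$ and the minimax risk are

$$R_n(T_n;s,M)=\sup_{f\in B^s(M)}\mathbb E_f\big((T_n-Q(f))^2\big),\qquad r_n(s,M)=\inf_{T_n}R_n(T_n;s,M).$$

We call $T_n$ *optimal* over $B^s(M)$ if $R_n(T_n;s,M)=O(r_n(s,M))$. We call it *optimal in probability* over $B^s(M)$ if

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in B^s(M)}\mathbb P_f\big(|T_n-Q(f)|>C\,r_n(s,M)^{1/2}\big)=0.$$

## 3 Preliminary study

### 3.1 Assumptions on $g$

For $x\ge0$, put

$$V(x)=\sum_{|l|\le x}|g_l|^{-4}.$$

Let $h_1(x)=x$, $h_2(x)=\log x$ and $h_3(x)=\log\log x$.

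- *Assumption $(G_i)$, $i\in\{1,2,3\}$.* There exists $A>1$ such that $V(Ax)\ge h_i(x)V(x)$ for all large $x$.

- *Assumption $(R)$: regular kernels.* There exists a nondecreasing function $\delta:[1,\infty)\to[0,\infty)$ such that
$$|g_l|\asymp\exp\Big(-\int_1^{|l|}\delta(u)\frac{\mathrm du}{u}\Big),\qquad l\neq0.$$

The function $\delta$ is a local degree of ill-posedness. It is constant in the ordinary smooth case, and $\delta(u)=abu^b$ in the supersmooth case. Under $(R)$, Lemma 5 below shows that

$$(G_i)\iff\liminf_{x\to\infty}\frac{\delta(x)}{\log h_i(x)}>0\iff|g_l|\le|l|^{-c\log h_i(|l|)}\ \text{ for some $c>0$ and all large $|l|$}.\tag{2}$$

Intermediate kernels arise from cascades of first-order filters, $g_l=\prod_{k\ge1}(1+2\pi\mathrm i a_kl)^{-1}$, with $a_k>0$ and $\sup_k a_{k+1}/a_k<1$. They satisfy $(R)$ with

$$\delta(x)=\sum_{k\ge1}\frac{4\pi^2a_k^2x^2}{1+4\pi^2a_k^2x^2}=\operatorname{Card}\{k:\ a_k\ge1/x\}+O(1).$$

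For $b>1$, the choice $a_k=b^{-k}$ gives $\delta(x)\sim\log x/\log b$, and $a_k=2^{-b^k}$ gives $\delta(x)\sim\log\log x/\log b$.

### 3.2 The sequence model

The functions $(\varphi_l\star g)/|g_l|$ form an orthonormal basis. Hence (1) is equivalent to the observation of

$$X_l=|g_l|^{-2}\int_0^1(\varphi_l\star g)\,\mathrm dY=\theta_l+v_l^{1/2}\xi_l,\qquad v_l=n^{-1}|g_l|^{-2},\qquad l\in\mathbb Z,$$

where the $\xi_l$ are independent $\mathcal N(0,1)$ variables. For $s\ge0$, we define the critical frequencies

$$N_s=\min\{N\in\mathbb N^*:\ N^{4s}V(N)\ge n^2\},\qquad \widetilde N_s=\min\{N\in\mathbb N^*:\ N^{4s}V(N)\log N\ge n^2\},$$

and we write $K=N_0$. All of them tend to infinity with $n$.

## 4 Estimators

### 4.1 Polynomial estimators

A *polynomial estimator* is a polynomial in finitely many $X_l$ with nonrandom coefficients, which may depend on $n$. The estimator used by Chesneau (2011) in the supersmooth case is one of degree 2. So is the projection estimator

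$$Q_y^*=\sum_{|l|\le y}(X_l^2-v_l),\qquad y\ge1.$$

Its squared bias and its variance add up to

$$\mathbb E_f\big((Q_y^*-Q(f))^2\big)=\Big(\sum_{|l|>y}\theta_l^2\Big)^2+\frac{2V(y)}{n^2}+4\Lambda(y),\qquad\Lambda(y)=\sum_{|l|\le y}v_l\theta_l^2.\tag{3}$$

### 4.2 A penalized estimator

We use the method of Laurent and Massart (2000), with models indexed by their noise level. For an integer $k\ge0$, set

$$\mathcal S_k=\{l\in\mathbb Z:\ V(|l|)\le4^{-k}n^2\},\qquad U_k=\sum_{l\in\mathcal S_k}(X_l^2-v_l),\qquad m_k=\max_{l\in\mathcal S_k}v_l.$$

The sets $\mathcal S_k$ decrease and are eventually empty, in which case $U_k=m_k=0$. By construction, $\sum_{l\in\mathcal S_k}v_l^2\le4^{-k}$ and $m_k\le2^{-k}$. For $\kappa\ge1$, define

$$\widehat Q_n(\kappa)=\sup_{k\ge0}(U_k-t_k),\qquad t_k=3\cdot2^{-k}\kappa^{1/2}+4m_k\kappa.$$

Let $L_n\to\infty$ be any sequence with $L_n\le\log K$. For $n$ large, our main estimator is

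$$\widehat Q_n=\widehat Q_n(\kappa_n),\qquad\kappa_n=\min(\log n,\ L_n\log K).\tag{4}$$

It depends on neither $s$ nor $M$.

## 5 Results

### 5.1 Results: arbitrary kernels

**Theorem 1** *In the model (1), the following statements are equivalent.*

(i) *$(G_2)$ holds: $V(Ax)\ge V(x)\log x$ for some $A>1$ and all large $x$.*

(ii) *The estimator (4) is optimal over $B^s(M)$ for all $s,M>0$.*

(iii) *Some estimator is optimal over two balls $B^s(M)$ and $B^t(M')$ with $s<t$ and $s<3/4$.*

Thus adaptation to two such balls is already as hard as adaptation to the whole scale. The bound $3/4$ cannot be increased. Indeed, ordinary smooth kernels violate $(G_2)$, yet for every $\delta>1/2$ they admit an estimator which is optimal for all $s>\delta+1/4$ (Chesneau 2011, Theorems 1 and 2).

For an irregular kernel, the term $\Lambda$ in (3) may dominate, and the minimax risks of two balls need not be well separated. The proof of necessity therefore locates special frequencies, given by Lemma 4, at which neither difficulty occurs.

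**Theorem 2** *In the model (1), the following statements are equivalent.*

(i) *$(G_1)$ holds: $V(Ax)\ge xV(x)$ for some $A>1$ and all large $x$.*

(ii) *For every $S>0$, the estimator $Q^*_{N_S-1}$ is optimal over $B^s(M)$ for all $s\in(0,S]$ and $M>0$.*

(iii) *Some sequence of polynomial estimators of bounded degree is optimal over two balls $B^s(M)$ and $B^t(M')$ with $s<t$ and $s<3/4$.*

*Remark* Fast decay alone does not make adaptation free. Let $g_0=g_{\pm1}=1$, and $g_l=\exp(-((k+1)!)^2)$ for $k!<|l|\le(k+1)!$, $k\ge1$. Then $g_l$ is nonincreasing in $|l|$, and $g_l\le e^{-l^2}$ for $|l|\ge2$. However, $V(Ax)\le(2A+1)V(x)$ at $x=2\cdot k!$ for large $k$, so $(G_2)$ fails.

It also fails for a boxcar kernel of any irrational width $a\in(0,1)$. If $q$ is a continued fraction denominator of $a$, then $la$ is at distance at least $1/(2q)$ from $\mathbb Z$ for $0<|l|<q$. This gives $V(q-1)=O(q^9)$, whereas $(G_2)$ forces $V$ to grow faster than any power.

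### 5.2 Results: regular kernels

**Theorem 3** *Suppose that $(R)$ holds. There exists an estimator which is optimal in probability over all the balls $B^s(M)$ if, and only if, $(G_3)$ holds. In that case, $\widehat Q_n(2\log\log K)$ is such an estimator.*

The next theorem gives the exact price of adaptation in mean square.

**Theorem 4** *Suppose that $(R)$ holds with $\delta(x)\to\infty$, and set*

$$\gamma=\liminf_{x\to\infty}\frac{\delta(x)}{\log\log x}\in[0,\infty].$$

*In (4), choose $L_n$ so that also $L_n\le\delta(K^{1/2})$. Then, for all $s,M>0$:*

(a) *$r_n(s,M)\sim\frac14M^2N_s^{-4s}$.*

(b) *$R_n(\widehat Q_n;s,M)\sim M^2\widetilde N_s^{-4s}$.*

(c) *If $\mathbb E_0(T_n^2)=O(r_n(t,M'))$ for some $t>s$ and $M'>0$, in particular if $T_n$ is optimal over $B^t(M')$, then $R_n(T_n;s,M)\ge(1+o(1))M^2\widetilde N_s^{-4s}$.*

(d) *With the conventions $e^{s/0}=\infty$ and $e^{s/\infty}=1$,*

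$$\limsup_{n\to\infty}\frac{R_n(\widehat Q_n;s,M)}{r_n(s,M)}=4e^{s/\gamma}.$$

By (b) and (c), no estimator which is optimal over a smoother ball pays a smaller factor. The price is $4$ for every supersmooth kernel, $4e^{s/\gamma}$ for $|g_l|\asymp|l|^{-\gamma\log\log|l|}$, and $4b^s$ for the cascade with $a_k=2^{-b^k}$.

Finally, $\widehat Q_n$ attains the rate of Chesneau (2011) in the ordinary smooth case.

**Proposition 1** *If $|g_l|\asymp|l|^{-\delta}$ with $\delta>1/2$, then, for all $s,M>0$,*

$$R_n(\widehat Q_n;s,M)=O\Big(n^{-1}+\big(n(\log n)^{-1/2}\big)^{-4s/(2s+2\delta+1/2)}\Big).$$

## 6 Conclusion and open questions

Table 1 collects the three boundaries which lie between the ordinary smooth and supersmooth cases.

**Table 1** Necessary and sufficient conditions for adaptation without loss

| Requirement | Condition | Proved for | Decay of $\lvert g_l\rvert$ at the boundary, under $(R)$ |
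|---|---|---|---|
| Mean square, polynomial estimators of bounded degree, $s$ bounded | $(G_1)$ | all kernels | $l^{-c\log l}$ |
| Mean square, all estimators | $(G_2)$ | all kernels | $l^{-c\log\log l}$ |
| In probability, all estimators | $(G_3)$ | regular kernels | $l^{-c\log\log\log l}$ |

All the results, constants included, also hold for the Sobolev ellipsoids $\{\sum_l\max(|l|,1)^{2s}\theta_l^2\le M\}$. Indeed, these are contained in $B^s(M)$ and carry all the priors used in our lower bounds.

Several questions remain.

- Theorem 3 is proved only under $(R)$. Its lower bound uses many frequency bands at once, and we do not know the criterion for an arbitrary kernel.
- We have not determined the exact price for irregular kernels satisfying $(G_2)$.
- We have treated neither the balls $B^s_{p,\infty}$ with $p\ne2$ nor density deconvolution.

## 7 Proofs

The letters $c$ and $C$ stand for positive constants, free of $n$ and $f$, which may change from line to line.

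### 7.1 Auxiliary results

**Lemma 1** *Let $q>4s$, $D\ge1$ and $y\ge1$. Suppose that*

$$V(x)\le D(x/y)^qV(y)\qquad\text{for }1\le x\le y.\tag{5}$$

*Then, for $f\in B^s(M)$ and $y'\ge y$, we have $\Lambda(y')\le Cy^{-2s}n^{-1}V(y')^{1/2}$, where $C$ depends only on $q,s,D,M$.*

*Proof* A dyadic decomposition gives

$$\sum_{|l|\le y}\max(|l|,1)^{q/2}\theta_l^2\le M+M\sum_{j\ge0:\,2^j<y}2^{(j+1)q/2-2js}\le Cy^{q/2-2s}.$$

Since $v_l\le n^{-1}V(\max(|l|,1))^{1/2}$, (5) yields $\Lambda(y)\le Cy^{-2s}n^{-1}V(y)^{1/2}$. The frequencies $y<|l|\le y'$ contribute at most $My^{-2s}n^{-1}V(y')^{1/2}$. ∎

The next lemma combines the weighted sign prior of signal detection (see Laurent et al. 2012) with the constrained risk argument of Brown and Low (1996) and Efromovich and Low (1996). Its last assertion is a low-degree likelihood ratio computation, as in Kunisky et al. (2019).

**Lemma 2** *Let $N\ge1$, let $\mathcal I\subset[-N,N]$ be a nonempty set of integers, and put*

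$$\rho=MN^{-2s},\qquad z=n^2\rho^2\Big/\sum_{l\in\mathcal I}|g_l|^{-4}.$$

*There is a prior on $\{f\in B^s(M):Q(f)=\rho\}$ whose mixture has a likelihood ratio $\mathcal L$ with respect to $\mathbb P_0$ which depends only on $(X_l)_{l\in\mathcal I}$ and satisfies $\mathbb E_0(\mathcal L^2)\le e^{z/2}$. Every estimator $T$ satisfies*

$$R_n(T;s,M)^{1/2}\ge\rho-e^{z/4}\big(\mathbb E_0(T^2)\big)^{1/2}.\tag{6}$$

*If $T$ is a polynomial estimator of degree at most $d$, then $e^{z/4}$ can be replaced by $(1+z)^{d/2}$.*

*Proof* Set $\theta_l=0$ outside $\mathcal I$. On $\mathcal I$, take $\theta_l=\pm\tau_l$ with independent uniform signs, where $\tau_l^2=\rho|g_l|^{-4}/\sum_{k\in\mathcal I}|g_k|^{-4}$. Then $Q(f)=\rho$ and $f\in B^s(M)$. With $\mu_l=\tau_lv_l^{-1/2}$, we have $\sum_l\mu_l^4=z$ and

$$\mathcal L=\prod_{l\in\mathcal I}\sum_{j\ge0}\frac{\mu_l^{2j}}{(2j)!}H_{2j}(v_l^{-1/2}X_l),$$

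where the $H_j$ are the monic Hermite polynomials.

In $\mathbb L^2(\mathbb P_0)$, the $j$th term of a factor has squared norm $\mu_l^{4j}/(2j)!\le(\mu_l^4/2)^j/j!$. By the multinomial formula, the Hermite component of $\mathcal L$ of total degree $2j$ has squared norm at most $(z/2)^j/j!$. Summing over $j$ gives $\mathbb E_0(\mathcal L^2)\le e^{z/2}$.

By Jensen's inequality, $R_n(T;s,M)^{1/2}\ge\rho-|\mathbb E_0(\mathcal LT)|$, and the Cauchy–Schwarz inequality gives (6). If $T$ has degree at most $d$, only the components of degree at most $d$ contribute to $\mathbb E_0(\mathcal LT)$. Their total squared norm is at most $(1+z)^d$. ∎

Except in the proof of Theorem 3, we take $\mathcal I=\{|l|\le N\}$, so that $z=n^2\rho^2/V(N)$. Since $0\in B^s(M)$, (6) implies

$$r_n(s,M)^{1/2}\ge\rho/(1+e^{z/4}).\tag{7}$$

For $N=N_s$ we have $z\le M^2$. Hence, for every kernel,

$$r_n(s,M)\ge cN_s^{-4s}.\tag{8}$$

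**Proposition 2** *Let $f$ be square integrable, $\kappa\ge1$, $k\ge0$ and $b_k=\sum_{l\notin\mathcal S_k}\theta_l^2$. Then*

$$|\widehat Q_n(\kappa)-Q(f)|\le b_k+t_k+Z_k+\Delta_k,$$

*where $Z_k$ and $\Delta_k$ are nonnegative random variables such that*

$$\mathbb E_f(Z_k^2)\le8\cdot4^{-k}+16\sum_{l\in\mathcal S_k}v_l\theta_l^2,\qquad\mathbb E_f(\Delta_k^2)\le43e^{-\kappa},\qquad\mathbb P_f(\Delta_k>0)\le ke^{-\kappa}.$$

*Proof* Let $Z_k=\sup_{j\ge k}|U_j-\mathbb E_f(U_j)|$. This is a maximum of partial sums of independent centered variables. Doob's inequality gives $\mathbb E_f(Z_k^2)\le4\operatorname{Var}(U_k)$, and the first bound follows.

For $j<k$, put

$$D_j=\sum_{l\in\mathcal S_j\setminus\mathcal S_k}(X_l^2-v_l-2\theta_l^2),\qquad\Delta_k=\max_{j<k}(D_j-t_j)_+,$$

with $\Delta_0=0$. From below, $\widehat Q_n(\kappa)-Q(f)\ge U_k-t_k-Q(f)\ge-b_k-t_k-Z_k$. From above, $U_j-t_j-Q(f)\le Z_k$ for $j\ge k$, while for $j<k$,

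$$U_j-t_j-Q(f)\le U_k+2b_k+D_j-t_j-Q(f)\le b_k+Z_k+\Delta_k.$$

It remains to control $\Delta_k$. If $X\sim\mathcal N(\theta,v)$ and $0<\lambda v\le1/4$, then

$$\mathbb E\big(e^{\lambda X^2}\big)=(1-2\lambda v)^{-1/2}\exp\Big(\frac{\lambda\theta^2}{1-2\lambda v}\Big)\le\exp\big(\lambda v+2\lambda^2v^2+2\lambda\theta^2\big).$$

Choose $1/\lambda=\max(4m_j,2^{-j}\kappa^{-1/2})$, which is at most $4\cdot2^{-j}$. Then $\mathbb E_f(e^{\lambda D_j})\le\exp(2\lambda^24^{-j})$ and $t_j\ge2\lambda4^{-j}+\kappa/\lambda$. Therefore

$$\mathbb P_f(D_j>t_j+u)\le e^{-\kappa-\lambda u},\qquad u\ge0.$$

Integrating gives $\mathbb E_f((D_j-t_j)_+^2)\le2\lambda^{-2}e^{-\kappa}\le32\cdot4^{-j}e^{-\kappa}$. Summing these two bounds over $j<k$ ends the proof. ∎

**Lemma 3** *Suppose that $V(Ax)/V(x)\to\infty$ for some $A>1$.*

(a) *For each $q>0$, there is $D$ such that (5) holds for all $y\ge1$.*

(b) *For each $s>0$, we have $\log N_s\sim\log\widetilde N_s\sim\log K$ and $e^{-\kappa_n}=o(N_s^{-4s})$.*

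(c) *If $f\in B^s(M)$, $y\ge1$ and $V(y)\le4^{-k}n^2$, then $b_k\le My^{-2s}$ and $\mathbb E_f(Z_k^2)\le C(4^{-k}+2^{-k}y^{-2s})$.*

*Proof* (a) There is $x_0\ge1$ such that $V(Ax)\ge A^qV(x)$ for $x\ge x_0$. Iteration and the monotonicity of $V$ give (5) with $D=(Ax_0)^q$.

(b) We have $N_s\le K$. If $N_s<K$, then (a) gives

$$n^2N_s^{-4s}\le V(N_s)\le D\big(N_s/(K-1)\big)^qn^2,$$

that is, $(K-1)^q\le DN_s^{q+4s}$. As $q$ is arbitrary, $\log N_s\sim\log K$. The same holds for $\widetilde N_s$, because $N_{s+1}\le\widetilde N_s\le N_s$ for large $n$.

Similarly, $V(1)\le D(K-1)^{-q}n^2$ for every $q$, so $\log K=o(\log n)$. Hence $\kappa_n/\log K\to\infty$, which proves the last claim.

(c) The set $\mathcal S_k$ contains $\{|l|\le y\}$. Apply (a), Lemma 1 and Proposition 2. ∎

The following lemma is what removes all regularity assumptions from Theorems 1 and 2.

**Lemma 4** *Let $i\in\{1,2\}$ and suppose that $(G_i)$ fails. Let $q\in(0,3)$, $A>1$ and $\eta>0$. Then there are infinitely many integers $N$ such that both*

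$$V(x)\le(x/N)^qV(N)\quad\text{for }1\le x\le N\tag{9}$$

*and $V(AN)\le h_i(N)^\eta V(N)$.*

*Proof* By Hölder's inequality, $2N+1\le\|g\|_2^{4/3}V(N)^{1/3}$ for every integer $N\ge0$. Hence $V(x)/x^q\to\infty$.

Suppose that the conclusion is false. For $x$ large, let $N$ maximize $V(u)/u^q$ over $u\in[1,x]$. Then $N$ is an integer, it satisfies (9), and it tends to infinity with $x$. Consequently,

$$V(AN)>h_i(N)^\eta V(N)>A^qV(N).$$

By maximality of $N$, this forces $AN>x$. Maximality also gives $V(N)\ge(N/x)^qV(x)\ge A^{-q}V(x)$. Therefore, for all large $x$,

$$V(Ax)\ge V(AN)\ge h_i(x/A)^\eta A^{-q}V(x)\ge h_i(x)^{\eta/2}V(x).$$

Iterating $\lceil2/\eta\rceil$ times yields $(G_i)$, a contradiction. ∎

**Lemma 5** *Suppose that $(R)$ holds, and let $w(x)=\exp(4\int_1^x\delta(u)u^{-1}\mathrm du)$. Fix $1<\lambda_1<\lambda<\lambda_2$. For all large $x$,*

$$V(x)\le Cxw(x),\qquad V(\lambda x)-V(x)\ge cxw(x),\tag{10}$$

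$$c\lambda_1^{4\delta(x)}\le V(\lambda x)/V(x)\le C\lambda_2^{4\delta(\lambda x)}.\tag{11}$$

*Moreover, there is $D$ such that (5) holds with $q=1$ for all $y\ge1$, and the equivalences (2) hold.*

*Proof* We have $|g_l|^{-4}\asymp w(|l|)$ with $w$ nondecreasing. This gives (10), whose first inequality holds for all $x\ge1$. Applying (10) with the ratios $\lambda/\lambda_1$ and $\lambda_2/\lambda$, we get

$$V(\lambda x)\ge cxw(\lambda_1x)\ge cxw(x)\lambda_1^{4\delta(x)},\qquad V(x)\ge cxw(\lambda x/\lambda_2)\ge cxw(\lambda x)\lambda_2^{-4\delta(\lambda x)},$$

and (11) follows.

If $y$ is large and $1\le x\le y/2$, then $V(y)\ge cyw(y/2)\ge c(y/x)V(x)$. The remaining cases of (5) follow from the monotonicity of $V$.

The first equivalence in (2) follows from (11). The second follows from

$$\tfrac12\delta(x^{1/2})\log x\le\int_1^x\delta(u)u^{-1}\mathrm du\le\delta(x)\log x.\qquad∎$$

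### 7.2 Proofs of Theorems 1 and 2

In both theorems, (ii) clearly implies (iii).

*Proof that* (i) *implies* (ii) *in Theorem 1.* For later use, assume $(G_i)$ with $i\in\{2,3\}$, and let $1\le\kappa\le h_i(K)^2$. Let $k$ be the smallest integer such that $2^{-k}\kappa\le N_s^{-2s}$. For large $n$,

$$1\le k\le C\log K,\qquad t_k\le7N_s^{-2s},\qquad4^{-k}\ge N_s^{-4s}/(4\kappa^2).$$

Put $y=(N_s-1)/A^5$. By Lemma 3(b), $h_i(y)\sim h_i(K)$. Using $(G_i)$ five times, we obtain, for large $n$,

$$V(y)\le h_i(y)^{-5}V(N_s-1)\le h_i(y)^{-5}(N_s-1)^{-4s}n^2\le4^{-k}n^2.$$

Lemma 3(c) then gives, uniformly over $B^s(M)$,

$$b_k+t_k+\big(\mathbb E_f(Z_k^2)\big)^{1/2}\le CN_s^{-2s}.\tag{12}$$

Now take $i=2$ and $\kappa=\kappa_n$, which is at most $(\log K)^2$. Proposition 2, (12) and Lemma 3(b) give $R_n(\widehat Q_n;s,M)\le CN_s^{-4s}$. By (8), $\widehat Q_n$ is optimal.

*Proof that* (i) *implies* (ii) *in Theorem 2.* Let $y=N_S-1$ and $s\le S$. Then $V(y)\le n^2y^{-4s}$. By (3), Lemma 3(a) and Lemma 1, $R_n(Q_y^*;s,M)\le Cy^{-4s}$.

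With $m=\lceil4S\rceil$, $(G_1)$ gives $V(A^mN_S)\ge N_S^mV(N_S)\ge n^2$. Hence $N_s\le K\le Cy$, and (8) shows that $Q_y^*$ is optimal.

*Proof that* (iii) *implies* (i) *in both theorems.* Let $T_n$ be optimal over $B^s(M)$ and $B^t(M')$. For Theorem 1, put $i=2$. For Theorem 2, put $i=1$ and let $d\ge1$ bound the degrees. Suppose that $(G_i)$ fails. Since $s<3/4$, we can fix

$$q\in(4s,3),\qquad u\in(s,\min(t,q/4)),\qquad\beta\in(s/u,1).$$

Define

$$\epsilon=\min\big(4u\beta-4s,\ q(1-\beta),\ 2(u-s)\big)>0.$$

Take $\eta=1/2$ if $i=2$, and $\eta=\epsilon/(2d)$ if $i=1$. Fix any $A>1$, let $N\to\infty$ along the integers given by Lemma 4, and set

$$n=\big\lceil(AN)^{2s}V(AN)^{1/2}\big\rceil.$$

Then $V(N)\le V(AN)\le n^2(AN)^{-4s}$.

*The minimax risk over $B^s(M)$.* Apply (3) to $Q^*_{AN}$. By (9), Lemma 1 applies with $y=N$, $y'=AN$ and $D=1$. Thus

$$r_n(s,M)\le(M^2+2)(AN)^{-4s}+CN^{-2s}(AN)^{-2s}\le C_1A^{-2s}N^{-4s},\tag{13}$$

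where $C_1$ does not depend on $A$.

*The risk of $T_n$ at zero.* Apply (3) to $Q^*_{N^\beta}$ on the ball $B^u(M')$, which contains $B^t(M')$. By (9), $V(N^\beta)\le n^2N^{-4s-q(1-\beta)}$. By Lemma 1, $\Lambda(N^\beta)\le\Lambda(N)\le CN^{-2u-2s}$. The squared bias is at most $CN^{-4u\beta}$. Since $T_n$ is optimal over $B^t(M')$,

$$\mathbb E_0(T_n^2)\le Cr_n(t,M')\le CN^{-4s-\epsilon}.\tag{14}$$

*The risk of $T_n$ over $B^s(M)$.* Apply Lemma 2 at the frequency $N$. For large $N$,

$$z=M^2n^2N^{-4s}/V(N)\le4M^2A^{4s}V(AN)/V(N)\le4M^2A^{4s}h_i(N)^\eta.$$

If $i=2$, then $e^{z/4}=N^{o(1)}$. If $i=1$, then $(1+z)^{d/2}=O(N^{\epsilon/4})$. In both cases, Lemma 2 and (14) give

$$R_n(T_n;s,M)\ge(1+o(1))M^2N^{-4s}.$$

Comparing with (13), we find $\limsup_nR_n(T_n;s,M)/r_n(s,M)\ge M^2A^{2s}/C_1$. Since $A$ is arbitrary, $T_n$ is not optimal over $B^s(M)$. This contradiction proves Theorems 1 and 2. ∎

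### 7.3 Proof of Theorem 3

*Sufficiency.* Under $(G_3)$, take $\kappa=2\log\log K$, and choose $k$ as in the proof of (12). Proposition 2 gives $\mathbb P_f(\Delta_k>0)\le C/\log K\to0$. The result follows from Proposition 2, (12), Markov's inequality and (8).

*Necessity.* We average priors over many scales, as Spokoiny (1996) did for adaptive testing. Suppose that $(G_3)$ fails and that $T_n$ is optimal in probability over all the balls.

Let $I=[1/10,1/5]$. By Lemma 5, (5) holds with $q=1$. Applying (3) and Lemma 1 to $Q^*_{N_s-1}$ gives $r_n(s,1)=O(N_s^{-4s})$ for each $s\in I$. Hence each $s\in I$ satisfies, for some integer $C_0$,

$$\sup_{f\in B^s(1)}\mathbb P_f\big(|T_n-Q(f)|>C_0N_s^{-2s}\big)\le1/4\qquad\text{for all }n\ge C_0.\tag{15}$$

By countable subadditivity, a single $C_0$ works on a set $E\subset I$ of positive Lebesgue outer measure.

*The choice of $n$.* By (2) and the monotonicity of $\delta$, there are integers $y\to\infty$ with $\delta(y)=o(\log\log\log y)$. Put $n=\lfloor V(y)^{1/2}\rfloor$. For $s\in I$, we have $N_s\le y$, and (5) gives

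$$n^2N_s^{-4s}\le V(N_s)\le4Dn^2N_s/y.$$

Since $1+4s\le9/5$, it follows that $y^{1/2}\le N_s\le y$ for all $s\in I$ when $y$ is large. By (11), there are a constant $x_0$ and a number $\Gamma=(\log\log y)^{o(1)}$, with $\Gamma\ge2$, such that $V(2x)\le\Gamma V(x)$ for $x_0\le x\le y/2$.

*The number of scales.* Define $j(s)$ by $2^{j(s)}\le N_s<2^{j(s)+1}$. If $s<s'$ in $I$ and $j(s)=j(s')=j$, then

$$2^{4s'(j-1)}V(2^{j-1})<n^2\le N_s^{4s}V(N_s)\le2^{4s(j+1)}\Gamma^2V(2^{j-1}).$$

Thus $s'-s\le C\log\Gamma/\log y\le(\log y)^{-1/2}$. Hence the finite set $\mathcal J=j(E)$ has at least $c(\log y)^{1/2}$ elements.

*The mixture.* Fix an integer $a$ with $2^{a/5}>2C_0$. For each $j\in\mathcal J$, pick $s\in E$ with $j(s)=j$, and apply Lemma 2 with

$$M=1,\qquad N=2^{j-a},\qquad\mathcal I=\{l:\ N/2<|l|\le N\}.$$

Denote the resulting quantities by $\rho_j$, $z_j$ and $\mathcal L_j$. We have $\rho_j>2C_0N_s^{-2s}$. By (10), uniformly in $j$,

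$$z_j\le C\frac{N_s^{4s}V(N_s)}{N^{4s}V(N/2)}\le C\Gamma^{a+2}=o(\log\log y).$$

The sets $\mathcal I$ are disjoint, so the $\mathcal L_j$ are independent under $\mathbb P_0$, with mean one. Their average $\overline{\mathcal L}$ satisfies

$$\mathbb E_0\big((\overline{\mathcal L}-1)^2\big)\le\frac{\max_je^{z_j/2}}{\operatorname{Card}\mathcal J}\le(\log y)^{-1/2+o(1)}\to0.$$

By (15), the event $\{T_n>\frac12\min_j\rho_j\}$ has probability at most $1/4$ under $\mathbb P_0$, and at least $3/4$ under each mixture. Therefore $\mathbb E_0|\overline{\mathcal L}-1|\ge1/2$, a contradiction. ∎

### 7.4 Proof of Theorem 4

By (11), $V(\lambda x)/V(x)\to\infty$ for every $\lambda>1$, so Lemma 3 applies. In (a), (b) and (c), we fix $\lambda>1$ and let it decrease to 1 at the end.

*Proof of* (a). Take $N=\lceil\lambda N_s\rceil$ in Lemma 2. Then $z\le M^2V(N_s)/V(N)\to0$, and (7) gives

$$r_n(s,M)\ge\big(\tfrac14+o(1)\big)M^2(\lambda N_s)^{-4s}.$$

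Conversely, let $y=N_s/\lambda$. The bias of $Q_y^*+\frac12My^{-2s}$ is at most $\frac12My^{-2s}$ in absolute value. Since $V(y)=o(V(N_s-1))=o(n^2N_s^{-4s})$, its variance is $o(N_s^{-4s})$ by (3) and Lemma 1.

*Proof of* (c). Take $N=\lceil\lambda\widetilde N_s\rceil$ in Lemma 2. Then

$$z\le M^2(\log\widetilde N_s)V(\widetilde N_s)/V(N)=o(\log K).$$

By (a) and Lemma 3(b), $\mathbb E_0(T_n^2)\le K^{-4t+o(1)}$, whereas $\rho=K^{-2s+o(1)}$. The last term in (6) is therefore $o(\rho)$, so $R_n(T_n;s,M)\ge(1+o(1))M^2(\lambda\widetilde N_s)^{-4s}$.

*Proof of* (b). Write $N=\widetilde N_s$ and $y=N/\lambda$. For large $n$, we have $y\ge K^{1/2}$, so $\delta(y)\ge L_n$. By (11),

$$c\lambda^{L_n}V(y)\le V(\lambda^{1/2}y)\le V(N-1)\le Cn^2N^{-4s}/\log N.\tag{16}$$

Let $k$ be the largest integer such that $V(y)\le4^{-k}n^2$. For large $n$, $k\ge0$. Since $4^{-k}n^2<4V(y)$ and $\kappa_n\le CL_n\log N$, (16) gives

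$$4^{-k}\kappa_n\le CL_n\lambda^{-L_n}N^{-4s}=o(N^{-4s}).$$

By (16) again, $\mathcal S_k\subset\{|l|\le\lambda^{1/2}y\}$ for large $n$. Hence (10) gives

$$m_k^2\le Cn^{-2}w(\lambda^{1/2}y)\le Cn^{-2}N^{-1}V(N-1)\le CN^{-4s-1}.$$

As $\kappa_n\le C(\log N)^2$, it follows that $t_k=o(N^{-2s})$. By Lemma 3 and Proposition 2, we have $b_k\le My^{-2s}$ and $\mathbb E_f(Z_k^2+\Delta_k^2)=o(N^{-4s})$, uniformly over $B^s(M)$. Therefore

$$R_n(\widehat Q_n;s,M)^{1/2}\le(M\lambda^{2s}+o(1))\widetilde N_s^{-2s}.$$

Used with smoothness $s+2$, this bound, (a) and Lemma 3(b) show that $\mathbb E_0(\widehat Q_n^2)=O(r_n(s+1,M))$. The matching lower bound then follows from (c).

*Proof of* (d). By (a) and (b), it suffices to show that $\limsup_nN_s/\widetilde N_s=e^{1/(4\gamma)}$. Recall that $N_s\ge\widetilde N_s$ for large $n$.

Let $\gamma>0$ and $B>e^{1/(4\gamma)}$. The lower bound in (11) gives $V(BN)\ge V(N)\log N$ for large $N$. Hence $N_s\le\lceil B\widetilde N_s\rceil$ for large $n$.

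Now let $\gamma<\infty$ and $1<B<B_1<e^{1/(4\gamma)}$. Let $x\to\infty$ along a sequence on which $\delta(x)/\log\log x\to\gamma$, and put $N=\lfloor x/B\rfloor$. The upper bound in (11) gives

$$V(BN)\le CB_1^{4\delta(x)}V(N)=o(V(N)\log N).$$

Take $n=\lfloor(N^{4s}V(N)\log N)^{1/2}\rfloor$. Then $\widetilde N_s\le N$ and $(BN)^{4s}V(BN)=o(n^2)$. Thus $N_s>BN\ge B\widetilde N_s$ for infinitely many $n$, and (d) follows. ∎

### 7.5 Proof of Proposition 1

Here $V(x)\asymp x^{4\delta+1}$, so $\log K\asymp\log n$ and $\kappa_n=\log n$ for large $n$. Put

$$y=\big(n(\log n)^{-1/2}\big)^{1/(2s+2\delta+1/2)},$$

and let $k$ be the largest integer such that $V(y)\le4^{-k}n^2$. Then $\{|l|\le y\}\subset\mathcal S_k\subset\{|l|\le Cy\}$, and

$$2^{-k}\le Cy^{-2s}(\log n)^{-1/2},\qquad m_k\le Cn^{-1}y^{2\delta}\le Cy^{-2s-1/2}.$$

Hence $b_k+t_k\le Cy^{-2s}$. A dyadic decomposition gives

$$\sum_{l\in\mathcal S_k}v_l\theta_l^2\le Cn^{-1}\big(1+y^{2\delta-2s}\log y\big)\le C(n^{-1}+y^{-4s}).$$

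Since $e^{-\kappa_n}=n^{-1}$, Proposition 2 yields $R_n(\widehat Q_n;s,M)\le C(n^{-1}+y^{-4s})$. ∎
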